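\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{The Price of the Elephant: Sharp Efficiency Bounds for Regression on Cluster Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $k$ regression coefficients from the averages of $G$ independent clusters. Within-cluster dependence follows one unknown monotone rate function, which may be weak, semi-strong or strong. We ask how close any estimator can come to the generalized least squares estimator that knows this function. The regressors are bounded and well conditioned in the order of cluster size, and the standardized average errors have bounded fourth moments and densities. For every configuration of cluster sizes, the smallest worst-case risk ratio is then of exact order $\min\{G,\,1+\log(1/(1-s))\}$, where $s$ is the sample share of the $k$ largest clusters. We also find the exact constant for Gaussian errors with at most $k$ equally large dominant clusters among equally sized others, when the logarithm diverges but is $o(G)$. With one dominant cluster, the minimax standardized risk is asymptotic to $0.428\log(1/(1-s))$. Examples show that the formula fails if the common rate function or the density bound is removed.
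\end{abstract}

\section{Introduction}

When the error covariance matrix is known, generalized least squares (GLS) is the best linear unbiased estimator, and under normality it is minimax. With clustered data this matrix is unknown, and one has to decide how much weight a large cluster deserves. If its members are independent, the weight should be proportional to its size. If they share a common shock, it should count about as much as a small cluster. Pooled ordinary least squares (POLS) makes the first choice. The between estimator, which is least squares on the cluster averages, makes the second.

The standard theory for POLS excludes dominant clusters (Hansen and Lee 2019; Djogbenou et al.\ 2019), and Kojevnikov and Song (2023) show that large clusters can make consistent variance estimation impossible. Chiang et al.\ (2025) and Yomakou et al.\ (2026) restore Gaussian inference by weighting clusters equally. The latter note that the two weightings have no general efficiency ranking. Dey et al.\ (2024) classify dependence as weak, semi-strong or strong through a rate function $h$ of the cluster size. They prove that the between estimator is consistent for arbitrary sizes. Their Result 4.1 compares it favorably with POLS when one cluster dominates and dependence is strong. Dey et al.\ (2026) propose tests for the regime under a non-dominance condition.

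These results leave open how much efficiency is attainable when the regime is unknown. Under weak dependence, the between estimator wastes almost all the information in a dominant cluster. One might hope to learn $h$ from the data and so be efficient in every regime.

In this paper, we determine how far that is possible for estimators based on cluster averages. Let $s$ be the share of the observations in the $k$ largest clusters, where $k$ is the number of coefficients. Under Assumptions \ref{a:err} and \ref{a:des}, the smallest worst-case risk relative to GLS with known $h$ is, up to constants,
\[
\min\Big\{G,\;1+\log\frac1{1-s}\Big\}.
\]
The lower bound covers all estimators, the upper bound is attained by an explicit one, and both hold in finite samples for all cluster sizes. In particular, as $G\to\infty$, the GLS risk is attainable up to a constant in all regimes at once if and only if $s$ stays away from one. In the intercept model, fixed weights lose a factor of at least $\frac14\min\{G,1/(1-s)\}$.

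We further obtain the exact constant for Gaussian errors and two cluster sizes, with at most $k$ large clusters, when the logarithm diverges and is $o(G)$. This includes the size configuration in Result 4.1 of Dey et al.\ (2024). There, an estimator that improves on the between estimator by a factor $\Gamma\to\infty$ under independence must be worse by a factor of about $0.428\log\Gamma$ under a semi-strong regime. The comparison concerns the mean of the dominant cluster and is stated in Corollary \ref{c:trade}.

Two other lines of work are close to ours. The first concerns independent observations with unknown variances (Chierichetti et al.\ 2014; Compton and Valiant 2024; Han et al.\ 2026; Compton and Schramm 2026). The variances there are unordered, and for scalar responses the loss relative to known variances can be polynomial. A common rate function orders the variances and limits their ratios, and this reduces the loss to a logarithm. Arai et al.\ (2024) use monotone variances for asymptotically efficient feasible GLS in random samples, where no observation dominates. The second line concerns logarithmic prices for an unknown \emph{bias} (Bickel 1983; Lepski 1990; Brown and Low 1996; Tsybakov 1998; Armstrong et al.\ 2024). We take from it the risk-ratio criterion and the change-of-measure argument. Here every cluster average is unbiased, and the price appears only when the largest clusters are too few to be checked against each other. We are not aware of an earlier characterization of this price for general cluster sizes, or of the constant.

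Section \ref{s:model} gives the model. Section \ref{s:fixed} treats fixed weights, and Section \ref{s:lower} gives the lower bound. Section \ref{s:prop} presents the proposed estimator, the exact constant and two counterexamples. Section \ref{s:conc} concludes. The proofs are collected in the Appendix.

\section{The Model}\label{s:model}

Let $Y_{gi}=X_{gi}'\beta+\epsilon_{gi}$ for $i=1,\dots,N_g$ and $g=1,\dots,G$, where $\beta\in\mathbb R^k$ and $G\ge k+1$. We condition on the regressors and label the clusters so that $N_1\ge\dots\ge N_G$. Averaging within clusters gives
\begin{equation}\label{e:model}
\bar Y_g=x_g'\beta+\bar\epsilon_g,\qquad x_g=\frac1{N_g}\sum_{i=1}^{N_g}X_{gi}.
\end{equation}
An \emph{estimator} is any function of $\bar Y_1,\dots,\bar Y_G$, possibly randomized, which may depend on the sizes and regressors. The between estimator $\hat\beta_A$ is least squares in \eqref{e:model}. We write
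\[
n=\sum_{g=1}^GN_g,\qquad s=\frac1n\sum_{g=1}^kN_g,\qquad L=1+\log\frac1{1-s},\qquad \ell=\min\{G,L\}.
\]

\begin{definition}
A regime is a function $h$ on $[1,\infty)$ such that $h(1)=1$, $h(x)$ is nondecreasing and $h(x)/x$ is nonincreasing. For a regime $h$, put
\[
\sigma_g^2=\frac{h(N_g)}{N_g},\qquad J_h=\sum_{g=1}^G\frac{x_gx_g'}{\sigma_g^2},\qquad T_i=\sum_{g=i}^G\frac1{\sigma_g^2}.
\]
\end{definition}

The regime $h\equiv1$ represents weak dependence and $h(x)=x$ represents strong dependence. Semi-strong dependence lies between them. As in Remark 1 of Dey et al.\ (2024), one function applies to all clusters.

\begin{assumption}\label{a:err}
The errors $\bar\epsilon_g$ are independent with mean zero. For an unknown regime $h$ and a fixed $K\ge3$, $\E[\bar\epsilon_g^4]\le K\sigma_g^4$, and $\bar\epsilon_g$ has a density bounded by $K/\sigma_g$.
\end{assumption}

The moment bound is the one that Dey et al.\ (2024) derive from their Assumption 4. The density bound is an addition. Together they make $\sigma_g^2$ the exact order of $\operatorname{Var}(\bar\epsilon_g)$. The errors need not be symmetric or share a common shape.

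\begin{example}[The Gaussian model]\label{x:gauss}
Let $\epsilon_g\sim N(0,\Omega_g)$ with the equicorrelated matrix $\Omega_g=I+(h(N_g)-1)N_g^{-1}\mathbf{11}'$. Then $\lambda_{\max}(\Omega_g)=h(N_g)$, $\lambda_{\min}(\Omega_g)=1$, and the diagonal entries are at most $2$. Also $\bar\epsilon_g\sim N(0,\sigma_g^2)$, so Assumption \ref{a:err} holds with $K=3$.
\end{example}

\begin{remark}
If the regressors are constant within clusters, the deviations $Y_{gi}-\bar Y_g$ in the Gaussian model are independent of the averages and have a known law. Our lower bounds for this model then apply to every function of the full data. Otherwise they do not cover estimators that use within-cluster variation.
\end{remark}

\begin{assumption}\label{a:des}
$\|x_g\|\le1$ for all $g$, and for some $c_0\in(0,1]$,
\[
\lambda_{\min}\Big(\frac1m\sum_{g=1}^mx_gx_g'\Big)\ge c_0,\qquad k\le m\le G.
\]
\end{assumption}

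This is the usual condition on the averaged design, imposed on the $m$ largest clusters for each $m$. It holds with $c_0=1$ in the intercept model, where $k=1$ and $x_g=1$. By the strong law, it holds almost surely, with a random $c_0$, for an i.i.d.\ sequence in the unit ball whose law gives no mass to proper subspaces. It excludes designs in which $x_1,\dots,x_k$ are linearly dependent.

\begin{definition}
In the Gaussian model, the standardized risk and its minimax value are
\[
\rho(\hat\beta,h)=\sup_{\beta\in\mathbb R^k}\E_{\beta,h}\big[(\hat\beta-\beta)'J_h(\hat\beta-\beta)\big],\qquad
\rho^*=\inf_{\hat\beta}\sup_h\rho(\hat\beta,h).
\]
\end{definition}

When $h$ is known, GLS is minimax and has risk $k$. Hence $\rho^*\ge k$, and $\rho^*/k$ is the price of not knowing $h$.

Below, $c$ and $C$ are positive constants that depend only on $(k,c_0,K)$ and may change from line to line. For a set $S$ of clusters, $X_S$ has rows $x_g'$ and $\bar Y_S$ has entries $\bar Y_g$, $g\in S$. We write $[k]=\{1,\dots,k\}$, $\E[U;\mathcal A]=\E[U\mathbf 1_{\mathcal A}]$, and $\Phi$ for the standard normal distribution function.

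\begin{lemma}\label{l:basic}
(i) If $g\le i$, then $1\le\sigma_i^2/\sigma_g^2\le N_g/N_i$. Moreover, $T_{k+1}\ge(1-s)T_1$.

(ii) Let $\mathcal I_g=\sigma_g^{-2}+T_{k+1}$ for $g\le k$. Under Assumption \ref{a:des}, for all $\delta\in\mathbb R^k$,
\[
c_0T_{k+1}\|\delta\|^2\le\delta'J_h\delta\le\frac1{c_0}\sum_{g=1}^k\mathcal I_g\,(x_g'\delta)^2 .
\]
\end{lemma}

\section{Estimators with Fixed Weights}\label{s:fixed}

We first consider the intercept model, where POLS and the between estimator are both weighted means of the cluster averages.

\begin{theorem}\label{t:fixed}
In the Gaussian intercept model, let $\hat\beta_w=\sum_gw_g\bar Y_g$ with nonrandom weights that sum to one. Put $\Psi(w)=\sum_gw_g^2(G+n/N_g)$. Then
\[
\tfrac12\Psi(w)\le\sup_h\rho(\hat\beta_w,h)\le\Psi(w),\qquad
\min_w\Psi(w)=\Big(\sum_{g=1}^G\frac{N_g}{n+GN_g}\Big)^{-1}\ge\frac12\min\Big\{G,\frac1{1-s}\Big\}.
\]
\end{theorem}

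The proof of Theorem \ref{t:fixed} is given in the Appendix. It shows that, up to a factor of two, the worst regime for fixed weights is always weak or strong dependence.

\section{The Lower Bound}\label{s:lower}

The regression plane can pass exactly through the averages of the $k$ largest clusters. A shock to those clusters therefore looks like a change in $\beta$, and only the remaining clusters can tell the two apart. The next lemma quantifies this. It combines the argument of Brown and Low (1996) with a prior on $\beta$ that reproduces the extra variance exactly.

\begin{lemma}\label{l:exch}
Consider the Gaussian model under regimes $h_a$ and $h_b$, with variances $\sigma_{g,a}^2\le\sigma_{g,b}^2$ that coincide outside a set $F$ of clusters. Let $\xi$ be a random vector such that $x_g'\xi$, $g\in F$, are independent $N(0,\sigma_{g,b}^2-\sigma_{g,a}^2)$ variables. Put $\mu=(x_g'\xi/\sigma_{g,a})_{g\notin F}$. For a matrix $\Lambda$ and an estimator $\hat\beta$, let $R_a$ and $R_b$ be the values of $\sup_\beta\E\|\Lambda(\hat\beta-\beta)\|^2$ under the two regimes. Then, for all $t,z\ge0$,
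\[
\Big(\Phi(z)\,\E\big[\|\Lambda\xi\|^2;\ \|\mu\|\le t\big]\Big)^{1/2}\le R_b^{1/2}+e^{(t+z)^2/4}R_a^{1/2}.
\]
\end{lemma}

\begin{theorem}\label{t:lower}
Under Assumption \ref{a:des}, for any cluster sizes, $\rho^*\ge c\,\ell$.
\end{theorem}

The proofs are given in the Appendix. They use two regimes that agree on all but the $k$ largest clusters.

\section{The Proposed Estimator}\label{s:prop}

We estimate $\theta_g=x_g'\beta$ for $g\le k$ and then set $\hat\beta_\lambda=X_{[k]}^{-1}(\hat\theta_1,\dots,\hat\theta_k)'$. Here $\lambda$ is a positive integer. Put
\[
q=\lceil(12k+10)/c_0\rceil,\qquad m=12\lambda,\qquad p=q(m+1),\qquad M=\lfloor G/q\rfloor-1 .
\]
If $G<p$, take $\hat\theta_g=\bar Y_g$. Otherwise $M\ge m$, and we proceed in three steps.

\textbf{Step 1.} Mark clusters $1,\dots,k+1$ as used. For $i=1,\dots,M$ in turn, let $S_i$ be a set of $k$ unused clusters in $\{1,\dots,qi\}$ that maximizes $|\det X_{S_i}|$. Let $S_i^*=\{qi+1,\dots,qi+5(k+1)\}$, and mark both sets as used. Put $b_i=X_{S_i}^{-1}\bar Y_{S_i}$. Split $S_i^*$ into five sets of size $k+1$. On each, form a contrast $\sum a_g\bar Y_g$ with a nonrandom unit vector $a$ such that $\sum a_gx_g=0$. Let $d_i$ be the largest absolute value of the five contrasts.

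\textbf{Step 2.} For $r=1,\dots,m$, let $\mathcal C_r=\{1\le i\le M:i\equiv r \pmod m\}$ and
\[
v_r^2=\Big(\sum_{i\in\mathcal C_r}d_i^{-2}\Big)^{-1},\qquad \tilde b_r=v_r^2\sum_{i\in\mathcal C_r}d_i^{-2}b_i .
\]
With the constant $B$ of Lemma \ref{l:herd}, define
\[
\tilde\theta_g=\operatorname*{median}_{1\le r\le m}\,x_g'\tilde b_r,\qquad w^2=\frac{B^2}m\sum_{r=1}^mv_r^2 .
\]

\textbf{Step 3.} Let $d_0=|\bar Y_{k+1}-x_{k+1}'X_{[k]}^{-1}\bar Y_{[k]}|$, and set
\begin{equation}\label{e:rule}
\hat\theta_g=\begin{cases}
\bar Y_g,&\text{if }|\bar Y_g-\tilde\theta_g|\le2w\max\{1,\,w/d_0\},\\
\tilde\theta_g,&\text{otherwise.}
\end{cases}
\end{equation}

Step 1 measures the precision of each $b_i$ on smaller clusters, which are at least as noisy. Step 2 uses the weights of Graybill and Deal (1959) and the median device of Nemirovski and Yudin (1983). Step 3 keeps a large cluster unless the others contradict it. When $d_0$ is small, cluster $k+1$ confirms the plane through the first $k$ clusters, and more evidence is required to overrule them. Agreement between observations is also used as evidence of precision by Chierichetti et al.\ (2014).

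\subsection{Finite-Sample Results}

\begin{lemma}\label{l:herd}
Suppose Assumptions \ref{a:err} and \ref{a:des} hold and $G\ge p$. Let $V=p/T_p$ and $U_g=|\tilde\theta_g-\theta_g|/w$. There is a constant $B=B(k,c_0,K)$ for which
\[
\E[w^4]\le CV^2\quad\text{and}\quad\E[U_g^4;\,U_g>1]\le3e^{-3\lambda},\qquad g\le k.
\]
\end{lemma}

\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:err} and \ref{a:des}, for any cluster sizes, any regime and any $\beta$:

(i) if $\lambda=\lceil L\rceil$, then $\E[(\hat\beta_\lambda-\beta)'J_h(\hat\beta_\lambda-\beta)]\le C\ell$;

(ii) if $\lambda=1$, then $\E\|\hat\beta_\lambda-\beta\|^2\le C/T_{k+1}$.
\end{theorem}

The proof of Theorem \ref{t:upper} is given in the Appendix. Part (ii) says that the information outside the $k$ largest clusters can always be recovered at a constant cost. Part (i) and Theorem \ref{t:lower} together give our main result.

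\begin{corollary}\label{c:main}
Under Assumption \ref{a:des}, for any cluster sizes,
\[
c\min\Big\{G,1+\log\frac1{1-s}\Big\}\le\rho^*\le C\min\Big\{G,1+\log\frac1{1-s}\Big\}.
\]
The same bounds hold if the risk is also maximized over all error laws satisfying Assumption \ref{a:err}.
\end{corollary}

Thus a cluster that holds half of the sample costs only a constant in the intercept model. So do $k+1$ equally large dominant clusters in a regression, however large they are. Table \ref{tab} compares the estimators using Theorem \ref{t:fixed} and Corollary \ref{c:main}.

\begin{table}[ht]
\centering
\caption{Order of the worst-case risk in the Gaussian intercept model, with one dominant cluster, $G-1$ clusters of equal size, and $R=1/(1-s)\to\infty$.}\label{tab}
\begin{tabular}{cccc}
\hline
POLS & Between & Best fixed weights & Best estimator\\
\hline
$G$ & $R$ & $\min\{G,R\}$ & $\min\{G,\log R\}$\\
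\hline
\end{tabular}
\end{table}

\subsection{Exact Efficiency}

Fix $j\in\{1,\dots,k\}$ and let $F=\{1,\dots,j\}$. Suppose that the clusters in $F$ have size $N$ and all others have size $n_0$. Both sizes may depend on $G$. Put
\[
\Sigma=\sum_{g>j}x_gx_g',\qquad H=X_F\Sigma^{-1}X_F',\qquad Q=\frac{Z'H^{-1}Z}G,\qquad \kappa=\max_{y>0}\frac{\E[Q;\,Q\le y]}y,
\]
where $Z\sim N(0,I_j)$. For $j=1$ the constant does not depend on the design:
\[
\kappa=\kappa_1=\max_{y>0}\frac{\Prob(\chi^2_3\le y)}{y}\approx0.214 .
\]
Let $\hat\beta_0$ and $\hat\sigma^2$ be the least squares estimator and the unbiased variance estimator computed from the averages outside $F$. With $D=\bar Y_F-X_F\hat\beta_0$ and $\varepsilon=L^{-1/4}+(L/G)^{1/2}$, define the pre-test estimator
\[
\hat\beta_T=\hat\beta_0+\Sigma^{-1}X_F'H^{-1}D\;\mathbf 1\big\{D'H^{-1}D\le2(1+\varepsilon)L\hat\sigma^2\big\}.
\]

\begin{theorem}\label{t:sharp}
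Consider the Gaussian model with these sizes. Let Assumption \ref{a:des} hold with $k$ and $c_0$ fixed, and let $G\to\infty$, $L\to\infty$ and $L=o(G)$. Then
\[
\rho^*=(1+o(1))\,2\kappa L\qquad\text{and}\qquad\sup_h\rho(\hat\beta_T,h)=(1+o(1))\,2\kappa L .
\]
If also $L^3=o(G)$, then $\rho(\hat\beta_T,h)\to k$ both for $h\equiv1$ and for $h(x)=x$.
\end{theorem}

The proof of Theorem \ref{t:sharp} is given in the Appendix. Under the last condition, one estimator is fully efficient at both extremes, so the price is due entirely to the regimes between them. The proof also limits any improvement on the between estimator.

\begin{corollary}\label{c:trade}
In the setting of Theorem \ref{t:sharp}, let $j=1$, $\Gamma\to\infty$ and $\log\Gamma=o(G)$. Suppose that under $h\equiv1$ an estimator satisfies
\[
\sup_\beta\E(x_1'\hat\beta-x_1'\beta)^2\le\operatorname{Var}(x_1'\hat\beta_A)/\Gamma .
\]
Then there are regimes with $h(n_0)=1$, $h(N)\to\infty$ and $h(N)/N\to0$ under which
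\[
\sup_\beta\E(x_1'\hat\beta-x_1'\beta)^2\ge(2\kappa_1-o(1))\log\Gamma\cdot\operatorname{Var}(x_1'\hat\beta_A).
\]
\end{corollary}

\subsection{Results under Weaker Assumptions}

Consider the intercept model with two clusters of size $G^2$ and $G-2$ singletons. Here $s<1/2$, so $\rho^*$ is bounded. By Theorem \ref{t:fixed}, every fixed weighting has worst-case risk at least $G/6$. The same sizes show that neither the common regime nor the density bound can be dropped from Corollary \ref{c:main}.

\begin{result}\label{r:ex}
For these sizes and all large $G$, with loss $T_1(\hat\beta-\beta)^2$, the following hold.

(i) If the errors are Gaussian but each cluster may have its own regime, the minimax risk is of exact order $G$. The between estimator attains this order.

(ii) If the regime is common and the singleton errors are $N(0,1)$, but $\bar\epsilon_g=\pm\sigma_g$ with equal probabilities for $g=1,2$, the minimax risk is at least $(\log G)/16$.
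\end{result}

The proof of this result is given in the Appendix. Part (i) is a cluster version of the obstruction for unordered variances found by Chierichetti et al.\ (2014).

\section{Conclusion}\label{s:conc}

Under a common unknown regime and our conditions on the errors and design, the efficiency attainable from cluster averages depends on the sizes, up to constants, only through $G$ and the share of the $k$ largest clusters. The between estimator can be far from this limit, but no estimator avoids the factor $\ell$.

The constants in Theorem \ref{t:upper} are conservative, and the general estimator would need calibration before practical use. Our results concern point estimation and do not provide confidence sets. Exact constants for general sizes, and designs in which the largest clusters have collinear averages, are left open.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

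\textbf{Proof of Lemma \ref{l:basic}}

(i) The first claim follows from the two monotonicity properties of $h$. Since $h$ is nondecreasing, $T_{k+1}\ge(1-s)n/h(N_k)$ and $T_1-T_{k+1}\le sn/h(N_k)$. This gives the second claim.

(ii) Put $\omega_g=\min\{\sigma_g^{-2},\sigma_k^{-2}\}$ and $\omega_{G+1}=0$. This sequence is nonincreasing and is constant on $[k]$. By summation by parts and Assumption \ref{a:des},
\[
\delta'J_h\delta\ge\sum_{m=k}^G(\omega_m-\omega_{m+1})\sum_{g\le m}(x_g'\delta)^2\ge c_0\|\delta\|^2\sum_{g=1}^G\omega_g\ge c_0T_{k+1}\|\delta\|^2 .
\]
For the upper bound, combine $\delta'J_h\delta\le\sum_{g\le k}\sigma_g^{-2}(x_g'\delta)^2+T_{k+1}\|\delta\|^2$ with
\begin{equation}\label{e:top}
c_0k\|\delta\|^2\le\sum_{g\le k}(x_g'\delta)^2,
\end{equation}
which is Assumption \ref{a:des} for $m=k$. \qed

\medskip
\textbf{Proof of Theorem \ref{t:fixed}}

The risk is $T_1\sum_gw_g^2\sigma_g^2$. By Lemma \ref{l:basic}(i), $T_1\sigma_g^2\le\sum_i\max\{1,N_i/N_g\}\le G+n/N_g$, which gives the upper bound. The risks at $h(x)=x$ and $h\equiv1$ are $G\sum_gw_g^2$ and $n\sum_gw_g^2/N_g$. Their sum is $\Psi(w)$, which gives the lower bound. By the Cauchy--Schwarz inequality, $\Psi$ is minimized at $w_g\propto N_g/(n+GN_g)$, with the stated value. Finally, $\sum_gN_g/(n+GN_g)\le1/G+\sum_{g\ge2}N_g/n=1/G+(1-s)$. \qed

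\medskip
\textbf{Proof of Lemma \ref{l:exch}}

Let $Z_1,\dots,Z_G$ be independent standard normal variables, independent of $\xi$. Define two laws for $(\xi,\bar Y)$. Under $P_a$, let $\bar Y_g=x_g'\xi+\sigma_{g,a}Z_g$ for all $g$. Under $P_b$, use the same formula for $g\in F$, and let $\bar Y_g=\sigma_{g,a}Z_g$ for $g\notin F$.

Under $P_a$ and given $\xi$, the data follow the model with $\beta=\xi$ and regime $h_a$. Under $P_b$, their marginal law is the model with $\beta=0$ and regime $h_b$. Hence
\[
\E_a\|\Lambda(\hat\beta-\xi)\|^2\le R_a,\qquad \E_b\|\Lambda\hat\beta\|^2\le R_b .
\]
With $W=(\bar Y_g/\sigma_{g,a})_{g\notin F}$, we have $dP_b/dP_a=\exp(\|\mu\|^2/2-\mu'W)$. This ratio is at most $e^{(t+z)^2/2}$ on the event $\mathcal A=\{\|\mu\|\le t,\ \mu'W\ge-z\|\mu\|\}$. By Minkowski's inequality,
\[
\E_b[\|\Lambda\xi\|^2;\mathcal A]^{1/2}\le R_b^{1/2}+\E_b[\|\Lambda(\hat\beta-\xi)\|^2;\mathcal A]^{1/2}\le R_b^{1/2}+e^{(t+z)^2/4}R_a^{1/2}.
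\]
Under $P_b$, $W$ is standard normal and independent of $\xi$. So $P_b(\mathcal A\mid\xi)\ge\Phi(z)\mathbf 1\{\|\mu\|\le t\}$, and the lemma follows. \qed

\medskip
\textbf{Proof of Theorem \ref{t:lower}}

Since $\rho^*\ge k$, we may assume that $\ell$ exceeds a constant depending on $(k,c_0)$. Fix an estimator and let $\rho=\sup_h\rho(\hat\beta,h)$. Put $n'=(1-s)n$ and $t^2=\ell/(k+1)$. Then $t^2\le G/(k+1)\le G-k$.

\textbf{Step 1: the first regime.} For $\nu\in[1,N_{k+1}]$, let $G_\nu=\sum_{g>k}\min\{N_g/\nu,1\}$. It moves continuously from $G-k$ to $n'/N_{k+1}$. Choose $\nu$ with $G_\nu=\max\{t^2,n'/N_{k+1}\}$, and define the regime
\[
h_a(x)=\max\big\{1,\ \min\{x,N_{k+1}\}/\nu\big\}.
\]
Under $h_a$ we have $\sigma_g^{-2}=\min\{N_g,\nu\}$ for $g>k$. Hence $T:=T_{k+1}=\nu G_\nu$, while $\sigma_{1,a}^2=N_{k+1}/(\nu N_1)$. Since $G_\nu\le\ell n'/N_{k+1}$ and $N_1\ge sn/k$, for large $\ell$,
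\[
\Gamma:=\frac1{T\sigma_{1,a}^2}=\frac{N_1}{N_{k+1}G_\nu}\ge\frac{s}{k\ell(1-s)}\ge\frac{e^{\ell-1}-1}{k\ell}\ge e^{\ell/2}.
\]

\textbf{Step 2: the second regime.} Let $\sigma_*^2=c_0t^2/T$ and $h_b(x)=\max\{h_a(x),\sigma_*^2x\}$. As $t^2\le G_\nu$, we have $\sigma_*^2\le1/\nu\le1$. So $h_b$ is a regime and agrees with $h_a$ on $[1,N_{k+1}]$. For $g\le k$, put $\omega_g^2=\sigma_{g,b}^2-\sigma_{g,a}^2\in[0,\sigma_*^2]$. For large $\ell$,
\[
T\omega_1^2=c_0t^2-1/\Gamma\ge c\ell .
\]

\textbf{Step 3.} Apply Lemma \ref{l:exch} with $F=[k]$, $\Lambda=x_1'$, $z=0$ and $\xi=X_{[k]}^{-1}(\omega_gZ_g)_{g\le k}$, where the $Z_g$ are independent standard normal. If $\max_g|Z_g|\le1$, then \eqref{e:top} gives
\[
\|\mu\|^2\le T\|\xi\|^2\le T\sigma_*^2/c_0=t^2 .
\]
Hence $\E[(x_1'\xi)^2;\|\mu\|\le t]\ge c\,\omega_1^2\ge c\ell/T$. By the definition of $J_h$, $R_a\le\rho\sigma_{1,a}^2=\rho/(T\Gamma)$. By Lemma \ref{l:basic}(ii), $R_b\le\rho/(c_0T)$. Therefore
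\[
(c\ell)^{1/2}\le\rho^{1/2}\big(c_0^{-1/2}+e^{t^2/4}\Gamma^{-1/2}\big)\le\rho^{1/2}\big(c_0^{-1/2}+1\big),
\]
which proves the theorem. \qed

\medskip
\textbf{Proof of Lemma \ref{l:herd}}

Write $\tau_i=\sigma_{qi}$ for $i\le M+1$, and $W_i=d_i^{-2}$.

\textbf{Step 1: the pairs $(b_i,d_i)$.} Before $S_i$ is chosen, at most $(6k+5)i$ clusters have been used, all in $\{1,\dots,qi\}$. By Assumption \ref{a:des}, the sum of $x_gx_g'$ over the unused $g\le qi$ has smallest eigenvalue at least $c_0qi-(6k+5)i\ge c_0qi/2$. So for each unit vector $u$, some unused $g\le qi$ has $(u'x_g)^2\ge c_0/2$. Choose $k$ clusters in this way, each time taking $u$ orthogonal to the earlier choices. This shows that $|\det X_{S_i}|\ge(c_0/2)^{k/2}$. The singular values of $X_{S_i}$ are at most $\sqrt k$, so $\|X_{S_i}^{-1}\|\le C$.

Since $S_i^*\subset(qi,q(i+1)]$, all the sets $S_i$ and $S_i^*$ are disjoint. Thus all $b_i$ and $d_i$, $i\ge1$, are independent. Each contrast equals $\sum a_g\bar\epsilon_g$ and has some $|a_g|\ge(k+1)^{-1/2}$. Its density is therefore at most $C/\tau_i$, so $\Prob(d_i\le y\tau_i)\le Cy^5$. Together with the moment bound, this gives
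\begin{equation}\label{e:mom}
\E b_i=\beta,\qquad\E\|b_i-\beta\|^2\le C\tau_i^2,\qquad\E W_i^2\le C\tau_i^{-4},\qquad\E d_i^4\le C\tau_{i+1}^4 .
\end{equation}

\textbf{Step 2: the size of $v_r$.} Let $P_r=\sum_{i\in\mathcal C_r}\tau_{i+1}^{-2}$ and $\pi_i=\tau_{i+1}^{-2}/P_r$. The inequality between harmonic and arithmetic means gives $v_r^2\le P_r^{-1}\sum_{i\in\mathcal C_r}\pi_id_i^2/\tau_{i+1}^2$. By Jensen's inequality and \eqref{e:mom},
\begin{equation}\label{e:vr}
\E v_r^4\le CP_r^{-2}.
\end{equation}
The intervals $[q(i+1),q(i+m+1))$, $i\in\mathcal C_r$, cover $\{p,\dots,G\}$, because $r\le m$ and $q(M+2)>G$. Each contains at most $qm$ clusters, and on it $\sigma_g^{-2}\le\tau_{i+1}^{-2}$. Hence $T_p\le qmP_r$, so $P_r\ge1/V$. With \eqref{e:vr}, this gives $\E w^4\le CV^2$.

\textbf{Step 3: the studentized error.} Conditioning on the $d_i$, and using $v_r^2W_r\le1$ for the first index of $\mathcal C_r$, we obtain
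\[
\E\frac{\|\tilde b_r-\beta\|^2}{v_r^2}\le C\sum_{i\in\mathcal C_r}\tau_i^2\,\E[v_r^2W_i^2]\le C\tau_r^2\,\E W_r+C\sum_{i\in\mathcal C_r,\,i>r}\tau_i^2\,\E[v_r^2W_i^2].
\]
The first term is bounded by \eqref{e:mom}. With the other variables fixed, $v_r^2$ increases in $d_i$ and $W_i^2$ decreases in $d_i$. So Chebyshev's association inequality gives
\[
\E[v_r^2W_i^2]\le\E v_r^2\;\E W_i^2\le CP_r^{-1}\tau_i^{-4}.
\]
For $i\in\mathcal C_r$ with $i>r$ we have $\tau_i\ge\tau_{(i-m)+1}$, so the sum of $\tau_i^{-2}$ over these $i$ is at most $P_r$. Thus $\E[\|\tilde b_r-\beta\|^2/v_r^2]\le C_1$ for some $C_1=C_1(k,c_0,K)$. We set $B^2=64eC_1$.

\textbf{Step 4: the median.} Suppose that $U_g>y\ge1$. Then at least $m/2$ indices $r$ have $\|\tilde b_r-\beta\|>yw$. By the definition of $w$, at most $m/4$ indices have $v_r>2w/B$. So at least $m/4$ of the events $\{\|\tilde b_r-\beta\|>yBv_r/2\}$ occur. These events are independent, and each has probability at most $4C_1/(By)^2$. Hence
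\[
\Prob(U_g>y)\le2^m\Big(\frac{4C_1}{B^2y^2}\Big)^{m/4}=(ey^2)^{-3\lambda}\le e^{-3\lambda}y^{-6}.
\]
It follows that $\E[U_g^4;U_g>1]\le e^{-3\lambda}\big(1+\int_1^\infty4y^{-3}dy\big)=3e^{-3\lambda}$. \qed

\medskip
\textbf{Proof of Theorem \ref{t:upper}}

We show that, for every $\lambda$ and every $g\le k$,
\begin{equation}\label{e:coord}
\E(\hat\theta_g-\theta_g)^2\le C\min\{G,\lambda\}\Big(\frac1{\mathcal I_g}+\frac{e^{-\lambda}}{T_{k+1}}\Big).
\end{equation}
If $\lambda=\lceil L\rceil$, then $e^{-\lambda}\mathcal I_g\le(1-s)T_1\le T_{k+1}$, so part (i) follows from Lemma \ref{l:basic}(ii). Part (ii) follows from $\mathcal I_g\ge T_{k+1}$ and \eqref{e:top}.

If $G<p$, the left side of \eqref{e:coord} is at most $C\sigma_g^2\le CG/\mathcal I_g$, and $G\le C\lambda$. So suppose $G\ge p$. Write $\epsilon=\bar\epsilon_g$, $\zeta=\tilde\theta_g-\theta_g$ and $U=|\zeta|/w$. Let $\mathcal K$ be the event that \eqref{e:rule} keeps $\bar Y_g$. The pair $(\zeta,w)$ is independent of $\bar\epsilon_1,\dots,\bar\epsilon_{k+1}$. By Lemma \ref{l:herd} and the Cauchy--Schwarz inequality,
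\begin{equation}\label{e:zeta}
\E[\zeta^2;U>1]\le Ce^{-\lambda}V,\qquad\E\zeta^2\le CV .
\end{equation}
Also $d_0=|\bar\epsilon_{k+1}-\sum_{i\le k}a_i\bar\epsilon_i|$ with $\|a\|\le C$, so $\E d_0^2\le C\sigma_{k+1}^2$.

\textbf{Step 1: the cluster is kept.} If $|\epsilon-\zeta|\le2w$ or $|\epsilon|\le2|\zeta|$, then $\epsilon^2\le8w^2+4\zeta^2$. On the rest of $\mathcal K$ we have $|\epsilon|/2\le|\epsilon-\zeta|\le2w^2/d_0$, and hence $d_0\le4w^2/|\epsilon|$. Condition on all errors except $\bar\epsilon_{k+1}$. By the density bound, this last event has probability at most $8Kw^2/(|\epsilon|\sigma_{k+1})$. Since $\E|\epsilon|\le C\sigma_g\le C\sigma_{k+1}$,
\[
\E[\epsilon^2;\mathcal K]\le CV+8K\,\E w^2\,\E|\epsilon|/\sigma_{k+1}\le CV .
\]
As $\E\epsilon^2\le C\sigma_g^2$ too, we obtain $\E[\epsilon^2;\mathcal K]\le C\min\{\sigma_g^2,V\}$.

\textbf{Step 2: the cluster is overruled.} The event $|\zeta|\le|\epsilon|$ contributes at most $C\min\{\sigma_g^2,V\}$ to $\E[\zeta^2;\mathcal K^c]$. On the rest of $\mathcal K^c$ we have $|\epsilon-\zeta|<2|\zeta|=2Uw$, and hence $U>\max\{1,w/d_0\}$. There $\zeta^2=U^2w^2\le U^4d_0^2$. By \eqref{e:zeta}, Lemma \ref{l:herd} and the independence of $U$ and $d_0$, this part contributes at most
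\[
\min\big\{\E[\zeta^2;U>1],\ \E d_0^2\;\E[U^4;U>1]\big\}\le Ce^{-\lambda}\min\{\sigma_{k+1}^2,V\}.
\]

\textbf{Step 3.} Since the variances are nondecreasing in the index,
\[
\mathcal I_g\le p\sigma_g^{-2}+T_p\le\frac{2p}{\min\{\sigma_g^2,V\}},\qquad
T_{k+1}\le p\sigma_{k+1}^{-2}+T_p\le\frac{2p}{\min\{\sigma_{k+1}^2,V\}}.
\]
As $p\le C\min\{G,\lambda\}$, Steps 1 and 2 give \eqref{e:coord}. \qed

\medskip
\textbf{Proof of Theorem \ref{t:sharp}}

By Assumption \ref{a:des}, the eigenvalues of $\Sigma$ lie in $[c_0G-j,G]$, and the singular values of $X_F$ lie in $[\sqrt{c_0k},\sqrt k]$. So the eigenvalues $\gamma_1,\dots,\gamma_j$ of $H$ lie in $[c/G,C/G]$, and $c\le\kappa\le1$. Since $\E[Q;Q\le y]/y\le\min\{\Prob(Q\le y),\E Q/y\}$, the maximum defining $\kappa$ is attained at some $y_*\in[c,C]$. Also $1/(1-s)=(jN/n_0+G-j)/(G-k)$, so $N/(n_0G)$ is of exact order $e^L$.

\textbf{Step 1: the lower bound.} Let $\Gamma\to\infty$ with $\log\Gamma=o(G)$, and put
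\[
z=(\log\Gamma)^{1/4},\qquad t=\sqrt{2\log\Gamma}-z,\qquad\tau^2=\frac{t^2}{n_0Gy_*}.
\]
Take $h_a\equiv1$ and $h_b(x)=\max\{1,(\tau^2+1/N)x\}$. Since $\tau^2+1/N=o(1/n_0)$, for large $G$ the function $h_b$ is a regime with $h_b(n_0)=1$ and $h_b(N)=1+N\tau^2$. Let
\[
\xi=\tau\Sigma^{-1}X_F'H^{-1}Z,\qquad\Lambda=\sqrt{n_0}\,H^{-1/2}X_F .
\]
Then $X_F\xi=\tau Z$ and $\|\mu\|^2=n_0\xi'\Sigma\xi=t^2Q/y_*=\|\Lambda\xi\|^2$. Lemma \ref{l:exch} gives $(\Phi(z)\kappa t^2)^{1/2}\le R_b^{1/2}+(\Gamma R_a)^{1/2}$. Consequently,
\begin{equation}\label{e:trade}
R_a\le1/\Gamma\quad\Longrightarrow\quad R_b\ge(2\kappa-o(1))\log\Gamma .
\end{equation}

Now take an estimator with $\rho=\sup_h\rho(\hat\beta,h)\le2L$; for any other there is nothing to prove. Since $X_F'H^{-1}X_F\preceq\Sigma$, we have $R_b\le\rho$. Since $\|\Lambda\delta\|^2\le Cn_0G\|X_F\delta\|^2\le Ce^{-L}\delta'J_{h_a}\delta$, we have $R_a\le CLe^{-L}$. Applying \eqref{e:trade} with $\Gamma=e^L/(CL)$ gives $\rho\ge(2\kappa-o(1))L$.

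\textbf{Step 2: the risk of $\hat\beta_T$.} Fix any regime. The averages in $F$ have equal variances, so we may rotate $(\bar Y_F,X_F)$ and assume that $H$ is diagonal. Put
\[
u=G\sigma_1^2/\sigma_G^2,\qquad u_i=u/(G\gamma_i),\qquad\chi=\hat\sigma^2/\sigma_G^2,\qquad t_0^2=2(1+\varepsilon)L .
\]
Then $cu\le u_i\le Cu$, and $ce^{-L}\le u\le G$ by Lemma \ref{l:basic}(i). We can write $D_i=\sigma_1(1+1/u_i)^{1/2}Z_i$ with $Z\sim N(0,I_j)$. The variable $\chi$ is independent of $Z$ and is distributed as $\chi_f^2/f$, where $f=G-j-k$. The pre-test accepts on the event
\[
\mathcal K=\Big\{\sum_{i=1}^j(1+u_i)Z_i^2\le t_0^2\chi\Big\}.
\]
With $\Pi=\Sigma^{-1}X_F'H^{-1}$, the GLS estimator is $\hat\beta_0+\Pi\operatorname{diag}\{(1+u_i)^{-1}\}D$. It is unbiased and independent of $(D,\hat\sigma^2)$, which is a function of the GLS residuals. Moreover, $\Pi'J_h\Pi=\sigma_1^{-2}\operatorname{diag}\{1+u_i\}$. The excess risk over GLS is therefore the expectation of
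\[
\sum_{i=1}^j\frac{(1+u_i)^2}{u_i}Z_i^2\Big(\mathbf 1_{\mathcal K}-\frac1{1+u_i}\Big)^2 .
\]
Since $\sum_iu_iZ_i^2=uQ$, we obtain
\[
\rho(\hat\beta_T,h)=k+A_1+A_2,\qquad A_1=\E[uQ;\mathcal K],\qquad A_2=\E\Big[\sum_iZ_i^2/u_i;\ \mathcal K^c\Big].
\]

\textbf{Step 3: bounds on $A_1$ and $A_2$.} On $\mathcal K$ we have $uQ\le t_0^2\chi$. Conditioning on $\chi$ and using the definition of $\kappa$ gives $A_1\le\kappa t_0^2\,\E\chi=\kappa t_0^2$.

Let $\eta=L^{-1/2}$. If $u\ge\eta$, then $A_2\le C/u\le C\sqrt L$. If $u<\eta$, then $(1+C\eta)\|Z\|^2>t_0^2\chi$ on $\mathcal K^c$. Since $\E[\|Z\|^2e^{(1-\eta)\|Z\|^2/2}]=j\eta^{-1-j/2}$,
\[
A_2\le Ce^L\eta^{-1-j/2}\,\E e^{-\alpha\chi},\qquad\alpha=\frac{(1-\eta)t_0^2}{2(1+C\eta)}=(1+\varepsilon)L-O(\sqrt L).
\]
Now $\E e^{-\alpha\chi}=(1+2\alpha/f)^{-f/2}\le\exp(-\alpha+\alpha^2/f)$. Both $\sqrt L$ and $\alpha^2/f$ are $o(\varepsilon L)$, and $\varepsilon L\ge L^{3/4}$. Hence $A_2\le CL^{(j+2)/4}e^{-\varepsilon L/2}\to0$, uniformly over $u<\eta$. This proves $\sup_h\rho(\hat\beta_T,h)\le(2\kappa+o(1))L$.

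\textbf{Step 4: the two extremes.} If $h\equiv1$, then $u\le Ce^{-L}<\eta$. So $A_2\to0$ and $A_1\le Cu\to0$. If $h(x)=x$, then $u=G$, so $A_2\le C/G$. Since $\Prob(Q\le y)\le C\sqrt y$,
\[
A_1\le\E[t_0^2\chi;\ GQ\le t_0^2\chi]\le Ct_0^3G^{-1/2},
\]
which tends to zero when $L^3=o(G)$. \qed

\medskip
\textbf{Proof of Corollary \ref{c:trade}}

For $j=1$, $H$ is a scalar. Under both regimes in Step 1 of the preceding proof, every $\sigma_g^2$ is at most $1/n_0$. Hence
\[
\operatorname{Var}(x_1'\hat\beta_A)\le x_1'(\Sigma+x_1x_1')^{-1}x_1/n_0\le H/n_0 .
\]
Since $\|\Lambda\delta\|^2=(n_0/H)(x_1'\delta)^2$, the hypothesis gives $R_a\le1/\Gamma$, and the bound follows from \eqref{e:trade}. Finally, $h_b(N)=1+N\tau^2\to\infty$ and $h_b(N)/N\to0$. \qed

\medskip
\textbf{Proof of Result \ref{r:ex}}

Let $\tau^2=1/(G-2)$, and let $\bar Y_0$ be the mean of the singletons.

(i) Here each $\sigma_g^2$ may be any number in $[1/N_g,1]$. The between estimator has risk at most $n/G\le3G$.

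For the lower bound, let $Z,Z',Z_1,Z_2$ be independent standard normal variables. Under $P_a$, let $\beta=\xi_1=\tau Z$ and $\xi_2=\xi_1+\tau Z'$. Let $\bar Y_g=\xi_g+Z_g/G$ for $g=1,2$, and draw the singletons from $N(\beta,1)$. Given $\beta$, this is the model with $\sigma_1^2=G^{-2}$ and $\sigma_2^2=G^{-2}+\tau^2$. Define $P_b$ by exchanging the indices $1$ and $2$.

Under each law, $(\xi_1,\xi_2,\bar Y_0)/\tau$ has a nondegenerate normal distribution that does not depend on $G$. The conditional law of the data given this vector is the same under both. Writing $P_a\wedge P_b$ for the minimum of the two measures, we obtain
\[
\E_a(\hat\beta-\xi_1)^2+\E_b(\hat\beta-\xi_2)^2\ge\frac12\int(\xi_1-\xi_2)^2\,d(P_a\wedge P_b)=c\tau^2 .
\]
Since $T_1\ge G^2$ in both cases, the worst-case risk is at least $cG$.

(ii) Let $\beta_a=\tau\sqrt{2\log G}$ and $\sigma_*=\beta_a+1/G$, so that $\sigma_*\le1$ for large $G$. Let $P_a$ have $\beta=\beta_a$ and $h\equiv1$. Let $P_b$ have $\beta=0$ and $h(x)=\max\{1,\sigma_*^2x\}$. The event $\{\bar Y_1=\bar Y_2=\sigma_*\}$ has probability $1/4$ under both laws. Its intersection $\mathcal A$ with $\{\bar Y_0\ge0\}$ has $P_b(\mathcal A)=1/8$. On $\mathcal A$ we have $dP_b/dP_a\le\exp\{\beta_a^2/(2\tau^2)\}=G$.

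If the worst-case risk is $\rho$, then $\E_b\hat\beta^2\le\rho\tau^2$ and $\E_a(\hat\beta-\beta_a)^2\le\rho/G^2$. By Minkowski's inequality on $\mathcal A$,
\[
\beta_a/\sqrt8\le\tau\sqrt\rho+\sqrt{\rho/G}\le2\tau\sqrt\rho .
\]
Hence $\rho\ge(\log G)/16$. \qed

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Arai, Y., Otsu, T. and Xu, M. (2024). GLS under monotone heteroskedasticity. \emph{Journal of Econometrics} 246.

Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, 511--528. Academic Press.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24, 2524--2535.

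Chiang, H. D., Sasaki, Y. and Wang, Y. (2025). Genuinely robust inference for clustered data. arXiv:2308.10138v6.

Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. \emph{Proceedings of SODA}.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{Proceedings of STOC}. arXiv:2312.02417.

Dey, S., Basak, G. K. and Das, S. (2024). The elephant in the cluster: Robust inference with dominant groups. arXiv:2408.13514.

Dey, S., Basak, G. K. and Das, S. (2026). Testing cross-sectional dependence in clustered data. arXiv:2611.20009.

Djogbenou, A. A., MacKinnon, J. G. and Nielsen, M. \O. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics} 212, 393--412.

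Graybill, F. A. and Deal, R. B. (1959). Combining unbiased estimators. \emph{Biometrics} 15, 543--550.

Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

Kojevnikov, D. and Song, K. (2023). Some impossibility results for inference with cluster dependence with large clusters. \emph{Journal of Econometrics} 237.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

Nemirovski, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. \emph{Annals of Statistics} 26, 2420--2469.

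Yomakou, A. M., Taamouti, A. and Tsyawo, E. S. (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.

\end{document}
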